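\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pmin}{p_{\min}}
\allowdisplaybreaks

\begin{document}
\title{What an Unlabeled Sample Is Worth in Realizable Federated Learning under Label Skew: Algorithm Design and Minimax Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning at the network edge must cope with scarce labels and with devices that hold the classes in different proportions. These difficulties are commonly expected to aggravate each other. We show that the second can compensate for the first, and we determine by how much. We consider $C$ classes, $N$ devices with $m\ge2$ unlabeled samples each, and $n$ independent labeled samples. The devices share their class-conditional distributions, and a model class of Natarajan dimension $d$ contains a perfect classifier. We define an exchange rate $\kappa\in[0,1]$, which measures how much personalization to a device changes the predicted class frequencies. Suppose that the class proportions of the devices come from a common, arbitrary and unknown prior, and that there are enough labels to name the classes. Then every sufficiently small error $\epsilon$ is attainable once $n+Nm\kappa$ exceeds $(d+C)/\epsilon$ by logarithmic factors. Conversely, $n+Nm\kappa=\Omega(d/\epsilon)$ is necessary for every binary class with $d\ge4$, and for multiclass models under a richness condition. For the Dirichlet$(\alpha)$ partition, $\kappa=\beta/(1+2\alpha)$, where $\beta$ is the Bayes weight for interpolating local and global class frequencies. In that case the bounds hold for all $\epsilon\le1/(4C)$ if $m\le d$. We also prove lower bounds for learners that discard device identities or use the model class only through black-box training.
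\end{abstract}

\begin{IEEEkeywords}
Federated learning, semi-supervised learning, personalization, label skew, sample complexity
\end{IEEEkeywords}

\section{Introduction}

Edge devices collect far more data than anyone can annotate. Federated learning (FL) lets a server train a classifier on these data without gathering them, and it faces two statistical challenges in doing so. The first is \emph{label deficiency}: nearly all samples are unlabeled. The second is \emph{statistical heterogeneity}: the devices have different data distributions. The most studied form of heterogeneity is label skew, in which only the class proportions differ. The shard \cite{McMahan} and Dirichlet \cite{Hsu} partitions used in FL experiments are of this form.

Wang, Xu, Yuan and Quek \cite{Wang} study the two challenges together and argue that each can make the other worse. Their FedCPSL algorithm uses pseudo labels against the first and interpolation-based personalization against the second. Their guarantees concern stationarity of the training objectives. This leaves open the question behind the formulation: \emph{how many labels can the unlabeled data of a heterogeneous network replace?}

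For identically distributed data, the worst-case answer is essentially none \cite{BenDavid,Gopfert}. Under label skew, however, the classes of samples stored on one device are correlated. The other samples on a device therefore act as a weak label for each sample. This weak label is hidden, because the other samples are unlabeled too. We show that, when the model class contains a perfect classifier, it can nevertheless be extracted. Its value is set by the strength of personalization, so the two techniques combined in \cite{Wang} draw on the same information.

\subsection{Related works}

The closest works show that label skew can identify a classifier. Lu et al.\ \cite{Lu} recover the optimal model from unlabeled federated data when the class proportions are known and form a matrix of full rank. Roberts et al.\ \cite{Roberts} allow unknown proportions. They prove identifiability from the population distributions, under full rank and an anchor condition. Binary classification from several unlabeled sets with unknown proportions is studied in \cite{duPlessis,Menon,Wu}. For groups of samples that each come from one mixture component, identifiability and consistency are proved in \cite{Vandermeulen,Ritchie}. These works allow overlapping classes, which we do not. They do not determine the sample complexity as a function of the heterogeneity and of the local sample size.

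The use of one view of an example to supervise another comes from co-training \cite{Blum,Dasgupta}. With conditionally independent views, a single label can suffice for binary classification \cite{Balcan}. We split each local dataset into two views, as is done with documents in \cite{Tosh}. On a finite input space the problem resembles a bipartite block model, for which recovery thresholds are known \cite{Florescu}. The relative value of labeled and unlabeled samples was studied for two-component mixtures in \cite{Castelli}. Dughmi and Pour \cite{Dughmi} prove an oracle lower bound for semi-supervised learning with identically distributed data, and our oracle lower bound uses the same device of a planted random hypothesis.

To our knowledge, no earlier work gives matching upper and lower bounds for general model classes and general distributions of the class proportions.

\subsection{Contribution}

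All results assume label skew and a perfect classifier in a class of dimension $d$.

{\bf 1) Problem formulation:} We define an exchange rate $\kappa$ between unlabeled and labeled samples. It depends only on the distribution of the class proportions and on the local sample size $m$.

{\bf 2) Algorithm design:} We propose a swap test that finds the classes without labels, after which a few labels name them. It needs no rank condition, but it is computationally inefficient. We also propose a personalized pseudo-labeling step that needs an accurate teacher and one call to a supervised learner.

{\bf 3) Sample complexity analysis:} Our main result, Theorem \ref{thm:main}, shows that $n$ labels and $Nm$ unlabeled samples are worth $n+Nm\kappa$ labels, up to logarithmic factors. It holds for every common unknown prior and all sufficiently small target errors, given enough labels to name the classes. The lower bound needs a richness condition, which every binary class with $d\ge4$ satisfies. Theorem \ref{thm:restricted} shows that pooling the data, or relying on black-box training, can raise the number of labels needed from a constant to order $d/\epsilon$ or $d$, respectively.

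{\bf 4) Standard partitions:} We compute $\kappa$ in closed form for Dirichlet and idealized shard partitions. For example, with two of ten classes per device, $\kappa$ tends to $8/9$ as $m$ grows.

{\bf Synopsis:} Section \ref{sec:problem} gives the model, Section \ref{sec:alg} the algorithms and Section \ref{sec:analysis} the guarantees. Section \ref{sec:partitions} treats the standard partitions, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

There are $C\ge2$ classes with arbitrary unknown input distributions $P_1,\dots,P_C$. Independently of the other devices, device $i\in[N]$ draws class proportions $\pi_i$ from a prior $\Lambda_i$ on the simplex. It then draws $m\ge2$ independent pairs with $Y\sim\pi_i$ and $X\sim P_Y$, and stores only the inputs. Two special cases are a \emph{common prior}, where all $\Lambda_i$ are equal, and \emph{fixed proportions}, where each $\Lambda_i$ is a point mass.

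Let $p=\frac1N\sum_i\E\pi_i$, and assume that $\pmin=\min_yp_y>0$. The learner also has $n$ independent labeled pairs with $Y\sim p$ and $X\sim P_Y$, independent of the unlabeled data. It aims to minimize the average error over the network,
\begin{equation}
\err(h)=\sum_yp_yP_y(h(X)\ne y).
\end{equation}

To define the exchange rate, pick a device $I$ uniformly at random and draw $k+1$ labels from $\pi_I$. Let $Y$ be the last label. Let the \emph{context} $S$ consist of $I$ and the histogram of the first $k$ labels. Write $W_y$ for the law of $S$ given $Y=y$, and put
\[
\rho_y(s)=\Pr(Y=y\mid S=s)/p_y .
\]
This is the ratio of the personalized class probability to the global one. For classes $a\ne b$, with $0/0=0$, define
\begin{equation}\label{eq:kappa}
\kappa_{ab}=\frac12\sum_s\frac{(W_a(s)-W_b(s))^2}{W_a(s)+W_b(s)}
=\frac12\,\E\frac{(\rho_a(S)-\rho_b(S))^2}{\rho_a(S)+\rho_b(S)},
\qquad \kappa_k=\min_{a\ne b}\kappa_{ab}.
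\end{equation}
The \emph{exchange rate} is $\kappa=\kappa_{m-1}$. We have $0\le\kappa_k\le1$, and $\kappa_k$ is nondecreasing in $k$ by data processing. Moreover,
\begin{equation}\label{eq:hell}
\kappa_{ab}\le\|\sqrt{W_a}-\sqrt{W_b}\|_2^2\le2\kappa_{ab}.
\end{equation}
Under a common prior, only the histogram in $S$ matters, and it takes $K_k=\binom{k+C-1}{k}$ values. Under fixed proportions, only the index matters, and $\kappa_k$ does not depend on $k$.

\begin{Rmk}\rm
Positivity of $\kappa$ needs no rank condition. If $W_a=W_b$ for $k=1$, then $u_i=\pi_{ia}/p_a-\pi_{ib}/p_b$ satisfies $\E[u_i\pi_i]=0$, and hence $\E u_i^2=0$. So $\kappa>0$ unless two classes occur in the same ratio on every device. In particular, $\kappa$ can be positive with two devices, or with two samples per device, for any $C$.
\end{Rmk}

\section{Proposed algorithms}\label{sec:alg}

\subsection{Algorithm design}

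Let $\Hc$ be the model class. Given its true class, an input is independent of the device that stores it. We use this fact in two ways.

\begin{itemize}
\item {\bf Swap test.} If $h$ is correct, swapping two inputs with the same $h$-label between devices leaves the distribution of the data unchanged. If $h$ mixes two classes, the correct classifier reveals this: it finds each input on a device that suits its class too often. We therefore let every $g\in\Hc$ challenge $h$.
\item {\bf Personalized pseudo labels.} Once a teacher is available, we compute the pseudo label of a sample from the teacher's predictions on the \emph{other} samples of its device. The teacher's mistake on the sample itself is then never copied.
\end{itemize}

The swap test uses a \emph{score}, which is a family of functions $\psi_{ab}=-\psi_{ba}$ from contexts to $[-1,1]$, indexed by $a\ne b$. Let $\phi(u)=u-u^2/2$, and write $Wf=\sum_sW(s)f(s)$. The \emph{gain} of $\psi$ is
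\begin{equation}\label{eq:gain}
\Gamma_{ab}(\psi)=W_a\phi(\psi_{ab})+W_b\phi(\psi_{ba})
=\kappa_{ab}-\tfrac12(W_a+W_b)(\psi_{ab}-\psi^\star_{ab})^2,
\end{equation}
where
\begin{equation}\label{eq:opt}
\psi^\star_{ab}=\frac{W_a-W_b}{W_a+W_b}.
\end{equation}
The optimal score $\psi^\star$ may be unknown, so the test searches over a finite family $\Psi$.

\subsection{Algorithm implementation and explanation}

Let $d\ge1$ bound the Natarajan dimension of $\Hc$, which is the VC dimension when $C=2$. For a failure probability $\delta\in(0,1)$, put
\begin{equation}
L=\log\frac{4(Nm+n)C^2}{\delta},\qquad D=(d+C)L,\qquad D_\Psi=D+\log|\Psi|.
\end{equation}

\begin{algorithm}[h]
\caption{Learning by the swap test}\label{alg:swap}
{\bf Input:} a split $1\le k\le m-1$ and a score family $\Psi$.
\begin{enumerate}
\item On each device, call the first $k$ inputs context samples and the others \emph{probes}. List the $M=N(m-k)$ probes in uniformly random order as $x_1,\dots,x_M$. Let $i(t)$ be the device of $x_t$.
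\item For $h,g\in\Hc$, form disjoint pairs $\{t,t'\}$ with $h(x_t)=h(x_{t'})$ and $g(x_t)\ne g(x_{t'})$. Do so greedily in list order, until no further pair exists.
\item Let $S_i^g$ consist of $i$ and the histogram of $g$ on the context samples of device $i$. For each matched $t$ with partner $t'$, set $u_t=\psi_{g(x_t)g(x_{t'})}(S^g_{i(t)})$. Compute
\[
T(h,g,\psi)=\sum_{t\text{ matched}}\big(u_t-u_t^2/4\big).
\]
\item Without using labels, choose any $h$ with $T(h,g,\psi)\le4D_\Psi$ for all $g\in\Hc$ and $\psi\in\Psi$.
\item Rename each value of $h$ by the most frequent label among the labeled samples that receive this value. Output the renamed classifier.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[h]
\caption{Personalized pseudo-labeling}\label{alg:pseudo}
{\bf Input:} a teacher $g$ and probability vectors $V_1,\dots,V_C$ that approximate $W_1,\dots,W_C$ for $k=m-1$.
\begin{enumerate}
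\item For each input $X_{il}$, device $i$ forms the context $S_{il}$ from $i$ and the histogram of $g$ on its other $m-1$ inputs.
\item With $\bar V=\frac1C\sum_yV_y$, set $\ell(y,s)=-\log\big(V_y(s)/\bar V(s)+1/N\big)$.
\item Output a minimizer over $h\in\Hc$ of $\sum_{i=1}^N\sum_{l=1}^m\ell(h(X_{il}),S_{il})$.
\end{enumerate}
\end{algorithm}

The cost in Algorithm \ref{alg:pseudo} is a smoothed estimate of $-\log\rho_y(s)$, up to a term that does not depend on $y$. Its objective is a sum of local costs, as is usual in FL, and our guarantee assumes that it is minimized exactly. Algorithm \ref{alg:swap} serves to establish what is statistically possible. We claim no computational or communication efficiency for it.

Table \ref{tab:scores} lists the score families we use. They are constructed in Appendix \ref{app:swap}.

\begin{table}[h]
\centering
\caption{Score families}\label{tab:scores}
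\begin{tabular}{|c|l|c|}
\hline
Case & What the learner knows & Bound on $\log|\Psi|$\\ \hline
1 & the priors $\Lambda_i$ & $0$\\
2 & nothing & $CNL$\\
3 & that the prior is common & $CK_kL$\\
4 & that the prior is common and $C=2$ & $O(L^2)$\\
5 & that it is a Dirichlet or shard prior (Section \ref{sec:partitions}) & $O(L)$\\ \hline
\end{tabular}
\end{table}

\section{Sample complexity analysis}\label{sec:analysis}

Throughout, $c$ is a sufficiently large universal constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We take $\Hc$ countable to avoid questions of measurability. An \emph{instance} is a choice of $P_1,\dots,P_C$ that satisfies the following assumption.

\begin{assumption}[Realizability]\label{as:real}
Some $h^\star\in\Hc$ has $\err(h^\star)=0$.
\end{assumption}

The next assumption is used only for lower bounds.

\begin{assumption}[Richness]\label{as:rich}
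There are distinct inputs $o_1,\dots,o_C$ and $z_j,z_j'$, $j\in[d']$, and class pairs $(a_j,b_j)$ that attain the minimum defining $\kappa$, with the following property. For every $\xi\in\{\pm1\}^{d'}$, some $h_\xi\in\Hc$ has $h_\xi(o_y)=y$ for all $y$, and labels $(z_j,z_j')$ as $(a_j,b_j)$ if $\xi_j=1$ and as $(b_j,a_j)$ otherwise.
\end{assumption}

This holds whenever $\Hc$ realizes all labelings of $2d'+C$ points. In particular, every binary class of VC dimension $d\ge4$ satisfies it with $d'=\lfloor d/2\rfloor-1$.

\begin{Theorem}\label{thm:lower}
Let Assumption \ref{as:rich} hold, let the priors be arbitrary and known, and let $\epsilon\le\pmin/4$. If
\[
n+Nm\kappa\le\frac{d'}{64\epsilon},
\]
then every learner has error above $\epsilon$ with probability at least $1/7$ on some instance.
\end{Theorem}

\begin{IEEEproof}
We use Assouad's method. The samples on one device are dependent, so their information does not simply add. The Poincar\'e inequality on the cube bounds it by $m$ leave-one-out terms. See Appendix \ref{app:lower}.
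\end{IEEEproof}

\begin{Theorem}\label{thm:swap}
Let Assumption \ref{as:real} hold, let $\epsilon\le\pmin/4$, and take $\Psi$ from an applicable case of Table \ref{tab:scores}. Suppose that $m-k\le d$ or that the proportions are fixed. If
\begin{equation}\label{eq:naming}
n\ge\frac{24}{\pmin}\log\frac{24C}{\delta}
\end{equation}
and $N(m-k)\kappa_k\ge cD_\Psi/\epsilon$, then Algorithm \ref{alg:swap} has error at most $\epsilon$ with probability at least $1-\delta/3$.
\end{Theorem}

\begin{IEEEproof}
We condition on the list of probes. The only remaining randomness is a permutation within each class. A symmetry argument shows that $h^\star$ passes the test, and an inequality for permanents shows that inaccurate classifiers fail it. See Appendix \ref{app:swap}.
\end{IEEEproof}

If $n\ge5D/\epsilon$, any classifier in $\Hc$ that fits the labeled data already has error at most $\epsilon$ with probability at least $1-\delta$ (Lemma \ref{lem:gen}). Switching between these two learners gives the following result.

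\begin{Corollary}\label{cor:all}
In Theorem \ref{thm:swap}, replace the last condition by $n+N(m-k)\kappa_k\ge cD_\Psi/\epsilon$. Then some learner has error at most $\epsilon$ with probability at least $1-\delta$.
\end{Corollary}

Take $k=\lfloor m/2\rfloor$. For fixed unknown proportions with $CN\le d$, the corollary asks for $n+Nm\kappa\ge cD/\epsilon$, which has the same form as Theorem \ref{thm:lower}. For a general prior it involves $\kappa_{\lfloor m/2\rfloor}$, which may be smaller than $\kappa$. Algorithm \ref{alg:pseudo} removes this loss at high accuracy, because it uses every sample both as a probe and as context.

\begin{Theorem}\label{thm:pseudo}
Let Assumption \ref{as:real} hold, let $0<\epsilon\le\kappa\pmin/m$, and put $\zeta=\kappa/(256L)$. Suppose that $g$ and $V$ are independent of the unlabeled data and satisfy
\[
\err(g)\le\zeta\pmin/m,\qquad \max_y\TV(V_y,W_y)\le\zeta .
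\]
If $Nm\kappa\ge cL^2D/\epsilon$, then Algorithm \ref{alg:pseudo} has error at most $\epsilon$ with probability at least $1-\delta/3$.
\end{Theorem}

\begin{IEEEproof}
We expand the exponential moment of the excess cost on each device. The first-order term is a Hellinger affinity, and the higher-order terms are small. See Appendix \ref{app:pseudo}.
\end{IEEEproof}

Algorithm \ref{alg:swap} can supply the teacher, and the teacher can be used to estimate $W$. This gives our main result.

\begin{Theorem}\label{thm:main}
Let the devices have an arbitrary common prior with $\kappa>0$, and let
\[
\epsilon\le\epsilon_0:=\frac{\kappa\,\pmin^2}{m^2K_{m-1}} .
\]
\begin{enumerate}
\item[(a)] There is a learner, which does not know the prior, with the following property. Under Assumption \ref{as:real} and \eqref{eq:naming}, it has error at most $\epsilon$ with probability at least $1-\delta$ whenever
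\[
n+Nm\kappa\ \ge\ c\,(d+C)L^3/\epsilon .
\]
\item[(b)] Under Assumption \ref{as:rich}, for $\delta<1/7$, no learner has this guarantee on all instances when $n+Nm\kappa\le d'/(64\epsilon)$, even if it knows the prior.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
Part (b) is Theorem \ref{thm:lower}. Part (a) is proved in Appendix \ref{app:main}.
\end{IEEEproof}

The two parts match up to logarithmic factors when $d'=\Omega(d+C)$, and so for every binary class of VC dimension $d\ge4$. The threshold $\epsilon_0$ does not depend on the model class. The label requirement \eqref{eq:naming} depends on neither the model class nor $\epsilon$.

Next we consider two restrictions that are common in practice. A \emph{pooling} learner receives the $Nm$ unlabeled inputs in random order, without device identities. A \emph{black-box} learner sees all the data but accesses $\Hc$ only through an oracle. The oracle takes arbitrary real costs for finitely many input--label pairs and returns a classifier of minimum total cost. Algorithm \ref{alg:pseudo} is a black-box learner, as is any scheme that alternates pseudo-labeling with such retraining.

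\begin{Theorem}\label{thm:restricted}
\begin{enumerate}
\item[(a)] Let Assumption \ref{as:rich} hold with $d'\ge16C(m+\log(Nm+1))$. Let $\epsilon\le\pmin/4$ and $n\le d'/(100\epsilon)$. For any priors, every pooling learner has error above $\epsilon$ with probability at least $1/7$ on some instance.
\item[(b)] Let $C=2$, and let each $\Lambda_i$ be invariant under exchanging the classes. Let $d\ge cm$ and $n\le d/c$, with $N$ arbitrary. For every black-box learner that makes at most $e^{d/(cm)}$ calls, there are a class of at most $2^d$ classifiers, an oracle for it and an instance on which the error is at least $1/4$ with probability at least $1/2$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
For (a) we bound the mutual information carried by the pooled data. For (b) we hide the target in a random class and show that no query favors it enough to be answered by it. See Appendix \ref{app:restricted}.
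\end{IEEEproof}

\begin{Rmk}\rm
(Three label complexities) Fix $C=2$, $m$, $\delta=1/10$ and a symmetric common prior with $\kappa>0$. Let $N$ be of order $d/\epsilon$ up to logarithmic factors, with $d$ large compared with $\log N$. In the worst case over model classes, and up to logarithmic factors, pooling learners need $d/\epsilon$ labels. Black-box learners with polynomially many calls in $d$ need $d$ labels, and unrestricted learners need a constant number. The middle bound is attained with two calls: train the teacher on the labels, estimate $W$ as in Appendix \ref{app:main}, and run Algorithm \ref{alg:pseudo}.
\end{Rmk}

\begin{Rmk}\rm
(Where personalization should enter) With equal local sizes and weights, and the sample-wise losses used in \cite{Wang}, the objective for the global model there depends only on the pooled data. In our model, Theorem \ref{thm:restricted}(a) applies to any rule that selects a classifier from such an objective alone. Algorithm \ref{alg:pseudo} avoids this bound by personalizing the pseudo labels before the global model is trained.
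\end{Rmk}

\section{Results for the standard partitions}\label{sec:partitions}

For both priors below, $p$ is uniform. With $q_y=\Pr(Y=y\mid S)$, formula \eqref{eq:kappa} becomes
\[
\kappa_k=\frac C2\,\E\frac{(q_a-q_b)^2}{q_a+q_b}.
\]

\subsection{Dirichlet partition}

Let $\pi_i\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Given the histogram $s$,
\[
q_y=\frac{s_y+\alpha}{k+C\alpha}=\beta_k\frac{s_y}{k}+(1-\beta_k)\frac1C,\qquad\beta_k=\frac{k}{k+C\alpha}.
\]
So $\beta_k$ is the Bayes weight for interpolating the local and global frequencies. Given $t=s_a+s_b$, the count $s_a$ is beta-binomial, and $\E[(s_a-s_b)^2\mid t]=t(t+2\alpha)/(1+2\alpha)$. Since $\E t=2k/C$, we obtain
\begin{equation}\label{eq:dir}
\kappa_k=\frac{\beta_k}{1+2\alpha}.
\end{equation}

\subsection{Shard partition}

We idealize the shard partition by letting each device choose $r\le C/2$ distinct classes uniformly at random and hold them in equal proportions. Suppose that the context shows $j$ distinct classes. Then $q_y=1/r$ for a class that has been seen, and $q_y=(r-j)/(r(C-j))$ otherwise. Given $j$, exactly one of $a,b$ has been seen with probability $2j(C-j)/(C(C-1))$. Hence
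\begin{equation}\label{eq:shard}
\kappa_k=\frac{(C-r)^2}{r(C-1)}\,\E\frac{j}{C+r-2j}.
\end{equation}
Since $\E j=r(1-(1-1/r)^k)$, this is within constant factors of $\min\{1,k/r\}$. It tends to $(C-r)/(C-1)$ as $k$ grows.

\subsection{Comparison}

In both cases $\kappa=O(\kappa_{\lfloor m/2\rfloor})$. Corollary \ref{cor:all} with Case 5 of Table \ref{tab:scores}, together with Theorem \ref{thm:lower}, gives the following.

\begin{Corollary}
Consider either prior, with its parameter unknown. Let $m\le d$ and $\epsilon\le1/(4C)$, and let Assumption \ref{as:real} and \eqref{eq:naming} hold. Then $n+Nm\kappa\ge c(d+C)L/\epsilon$ suffices for error $\epsilon$ with probability $1-\delta$. Under Assumption \ref{as:rich} and for $\delta<1/7$, the condition $n+Nm\kappa>d'/(64\epsilon)$ is necessary.
\end{Corollary}

\begin{table}[h]
\centering
\caption{The exchange rate $\kappa$ for $C=10$, computed from \eqref{eq:dir} and \eqref{eq:shard}}\label{tab:values}
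\begin{tabular}{|l|c|c|c|}
\hline
Partition & $m=2$ & $m=10$ & $m=100$\\ \hline
Shards, $r=2$ & 0.356 & 0.887 & 0.889\\
Dirichlet, $\alpha=0.1$ & 0.417 & 0.750 & 0.825\\
Dirichlet, $\alpha=1$ & 0.030 & 0.158 & 0.303\\
Dirichlet, $\alpha=10$ & 0.0005 & 0.004 & 0.024\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:values} bears on how semi-supervised FL is evaluated. These partitions use the true labels to assign samples to devices, and under strong skew $\kappa$ is a constant. Under the assumptions of the corollary, hiding the labels after partitioning then increases the sample complexity by at most a logarithmic factor.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, the value of an unlabeled sample in realizable FL under label skew. For rich model classes, it equals the personalization measure $\kappa$. This holds at high accuracy for every common prior, and over a wider range of accuracies for the standard partitions. Our results do not cover overlapping classes or class-conditional distributions that vary across devices. For general priors at moderate accuracy, a gap remains between $\kappa_{\lfloor m/2\rfloor}$ and $\kappa$, and the cost of not knowing the prior is not determined.

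\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\theta=4\epsilon/d'$, so that $d'\theta\le\pmin$. In instance $\xi$, let $P_y$ give mass $\theta/p_y$ to each of the points $z_j,z_j'$ that $h_\xi$ labels $y$, and the remaining mass to $o_y$. Then $\err(h_\xi)=0$. The pooled input law $\sum_yp_yP_y$ does not depend on $\xi$, and it gives mass $\theta$ to each $z_j$ and $z_j'$.

Let $\xi,\xi'$ differ only in coordinate $j$, and write $(a,b)=(a_j,b_j)$. We bound $\mathsf H^2(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2^2$ between the two laws of the data. This quantity is subadditive over independent components, and $\TV\le\mathsf H$. Each labeled pair contributes $4\theta$.

On device $i$, let $A\subseteq[m]$ be the set of positions whose input is $z_j$ or $z_j'$. Let $Q_i(A,\mathbf y)$ be the joint law of $A$ and the label vector. It is the same under $\xi$ and $\xi'$. Let $F_A$ exchange $a$ and $b$ at the positions in $A$. The law of the inputs given $(A,\mathbf y)$ under $\xi'$ equals their law given $(A,F_A\mathbf y)$ under $\xi$. By data processing, device $i$ contributes at most
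\begin{equation}\label{eq:diag}
\sum_{A,\mathbf y}\Big(\sqrt{Q_i(A,\mathbf y)}-\sqrt{Q_i(A,F_A\mathbf y)}\Big)^2 .
\end{equation}

Every real function $f$ on $\{a,b\}^A$ satisfies Enflo's inequality \cite{Enflo},
\[
\|f-f\circ F_A\|_2^2\le\sum_{l\in A}\|f-f\circ F_{\{l\}}\|_2^2 .
\]
Indeed, a squared Fourier coefficient of degree $e$ has weight $4e$ on the right. On the left it has weight $4$ if $e$ is odd and $0$ otherwise. We apply this to $\sqrt{Q_i}$, with $A$ and the labels outside $A$ fixed.

For $l\in A$ and $y_l\in\{a,b\}$,
\[
Q_i(A,\mathbf y)=\Pr\nolimits_i(\mathbf y)\,\frac{\theta}{p_{y_l}}\,\mu(A\setminus\{l\}\mid\mathbf y_{-l}).
\]
Here $\Pr_i$ is the law of the labels on device $i$, and $\mu$ is the conditional law of $A\setminus\{l\}$, which does not involve $y_l$. Summing out $\mu$ shows that \eqref{eq:diag} is at most
\[
2\theta\sum_{l=1}^m\sum_{\mathbf y_{-l}}\bigg(\sqrt{\frac{\Pr_i(a,\mathbf y_{-l})}{p_a}}-\sqrt{\frac{\Pr_i(b,\mathbf y_{-l})}{p_b}}\bigg)^2 .
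\]
These probabilities depend on $\mathbf y_{-l}$ only through its histogram. The sum over $i$ therefore equals $2\theta Nm\|\sqrt{W_a}-\sqrt{W_b}\|_2^2$, which is at most $4\theta Nm\kappa$ by \eqref{eq:hell}. Altogether $\mathsf H^2\le4\theta(n+Nm\kappa)\le1/4$, and so $\TV\le1/2$.

Now draw $\xi$ uniformly. Each of the $2d'$ points $z_j,z_j'$ is misclassified with probability at least $(1-\TV)/2\ge1/4$. The fraction $F$ of these points that are misclassified thus has $\E F\ge1/4$, which gives $\Pr(F>1/8)\ge1/7$. On this event the error is at least $2d'\theta F>\epsilon$. Some $\xi$ attains at least the average probability. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:swap}}\label{app:swap}

Natarajan's lemma \cite[Lemma 29.4]{SSBD} states that $\Hc$ has at most $(sC^2)^d$ patterns on $s$ points. Put $\Pi=(2(Nm+n)C^2)^d$. The definition of $D$ gives
\begin{equation}\label{eq:union}
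\Pi\,C^Ce^{-D}\le\delta/100 .
\end{equation}
We need three lemmas. The first is a standard consequence of offset symmetrization \cite{Liang}. We prove it because our samples are not identically distributed.

\begin{Lemma}\label{lem:gen}
Let $Z_1,\dots,Z_s$ be independent, and consider a family of sets with at most $\Pi'$ traces on any $2s$ points. Let $n_A=|\{t:Z_t\in A\}|$. With probability at least $1-2\Pi'e^{-x}$, every set $A$ in the family satisfies $\E n_A\le2n_A+5x$ and $n_A\le2\E n_A+5x$.
\end{Lemma}

\begin{IEEEproof}
Let $n_A'$ be the count for an independent copy of the sample. For either sign, Jensen's inequality gives
\[
\E\sup_Ae^{\pm(\E n_A-n_A)/3-(\E n_A+n_A)/9}\le\E\sup_Ae^{\pm(n_A'-n_A)/3-(n_A'+n_A)/9}.
\]
Exchange each $Z_t$ with its copy independently with probability $1/2$. For a fixed trace, the expectation over the exchanges is at most $1$, because $\cosh(1/3)\le e^{1/9}$. So the right side is at most $\Pi'$. Markov's inequality and a rearrangement finish the proof.
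\end{IEEEproof}

For the next two lemmas, fix the true labels of all unlabeled samples, in any way such that every class occurs among the probes. Let $y_t$ be the label of $x_t$, and let $S_i$ be the context of device $i$ computed from the true labels. Let $\hat p_y$ be the frequency of class $y$ among the probes. Let $\hat W_y$ be the empirical law of $S_{i(t)}$ over the probes of class $y$, and let $\hat\Gamma_{ab}$ be the gain with $\hat W$ in place of $W$.

Let $\Gc$ be generated by the context samples and the list $(x_t,y_t)_{t\le M}$. Given the assignment of list entries to storage positions, the inputs $x_t$ are independent with laws $P_{y_t}$. This law depends on the assignment only through $(y_t)$. Hence, \emph{given $\Gc$, the assignment is uniform over all bijections that preserve labels}.

\begin{Lemma}\label{lem:perm}
Let $f_t$ be $\Gc$-measurable functions on contexts with $|f_t|\le1/2$. Then
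\[
\E\Big[\exp\sum_tf_t(S_{i(t)})\,\Big|\,\Gc\Big]\le\exp\sum_t\hat W_{y_t}(f_t+2f_t^2).
\]
\end{Lemma}

\begin{IEEEproof}
Carlen, Lieb and Loss \cite{CLL} prove that the permanent of an $s\times s$ matrix is at most $s!\,s^{-s/2}$ times the product of the Euclidean norms of its columns. Apply this within each class. The left side is then at most $\prod_t(\hat W_{y_t}e^{2f_t})^{1/2}$. Now use $e^x\le1+x+x^2$ for $|x|\le1$.
\end{IEEEproof}

\begin{Lemma}\label{lem:alloc}
Suppose that some $\psi\in\Psi$ has $\hat\Gamma_{ab}(\psi)\ge\hat\kappa>0$ for all $a\ne b$. With probability at least $1-\delta/25$, Step 4 of Algorithm \ref{alg:swap} finds some $h$, and there is a map $\sigma:[C]\to[C]$ with
\[
\sum_y\hat p_yP_y(\sigma(h(X))\ne y)\le\frac{85D_\Psi}{M\hat\kappa}.
\]
\end{Lemma}

\begin{IEEEproof}
Given $\Gc$, all matchings are fixed, and $\Hc$ has at most $\Pi$ patterns on the data.

\underline{The target passes.} Let $h=h^\star$, and fix $g$ and any score in $\Psi$. The two members of a pair have the same true label. Exchanging their storage positions therefore preserves the conditional law. By antisymmetry of the score, the exchange turns $(u_t,u_{t'})$ into $(-u_{t'},-u_t)$. Averaging over independent exchanges gives
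\[
\E[e^{T/4}\mid\Gc]=\E\Big[\prod_{\text{pairs}}\cosh\Big(\frac{u_t+u_{t'}}4\Big)e^{-(u_t^2+u_{t'}^2)/16}\,\Big|\,\Gc\Big]\le1 .
\]
So $h^\star$ fails the test with probability at most $\Pi|\Psi|e^{-D_\Psi}=\Pi e^{-D}$.

\underline{Inaccurate classifiers fail.} Fix $h$, take $g=h^\star$ and the score in the hypothesis, and let $J$ be the number of pairs. Apply Lemma \ref{lem:perm} with $f_t=-(u_t-u_t^2/4)/16$, viewed as a function of the context, and with $f_t=0$ for unmatched $t$. Since $2f_t^2\le u_t^2/64$, we have $f_t+2f_t^2\le-\phi(u_t)/16$. Thus
\[
\E[e^{-T/16}\mid\Gc]\le e^{-J\hat\kappa/16}.
\]
Except with probability $\Pi e^{-D}$, every $h$ therefore has $T\ge J\hat\kappa-16D$. Every $h$ that passes then has $J\le20D_\Psi/\hat\kappa$.

The matching is maximal, so unmatched probes with the same $h$-value have the same true label. Let $\sigma$ map each $h$-value to that label, and define it arbitrarily where there is no unmatched probe. Then $\sigma\circ h$ errs on at most $2J\le40D_\Psi/\hat\kappa$ probes.

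\underline{Generalization.} Indexed by storage position, the probes are independent given the labels. Apply Lemma \ref{lem:gen} to the error sets of all maps $\sigma\circ h$, with $\Pi'=C^C\Pi$ and $x=D$. Since $\hat\kappa\le1$, the stated bound follows. By \eqref{eq:union}, the failure probabilities sum to at most $\delta/25$.
\end{IEEEproof}

We now return to random labels. The hypothesis of the theorem gives $M\kappa_k\ge4$.

\underline{Step 1: the score families.} Call $\psi$ \emph{close} if, pointwise,
\[
|\psi|\le|\psi^\star|,\qquad|\psi-\psi^\star|\le\max\{|\psi^\star|/2,\,1/M\}.
\]
By \eqref{eq:gain}, a close score has $\Gamma_{ab}(\psi)\ge\frac34\kappa_{ab}-M^{-2}\ge\kappa_{ab}/2$.

In Case 1, take $\Psi=\{\psi^\star\}$.

In Cases 2 and 3, consider all tables with entries in $\{0,\dots,M\}$ and one nonzero row per class. The columns are the devices in Case 2 and the histograms in Case 3. Normalize the rows and form the score \eqref{eq:opt}. One of these tables holds the true probe counts. By \eqref{eq:gain}, its score has empirical gain at least $\hat\Gamma_{ab}(\psi^\star)$ for all $a\ne b$. Here we use that $\psi^\star(S_i)$ is a function of the column.

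In Case 4, the numbers $\E[\pi_1^j\pi_2^{k+1-j}]$, where $(\pi_1,\pi_2)$ has the common prior, are log-convex in $j$ by the Cauchy--Schwarz inequality. So $\psi^\star_{12}$ is nondecreasing in the count of class 1. Let $\Psi$ contain all nondecreasing functions of this count with values in $\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2M\rceil\}$. There are at most $(k+2)^{O(L)}$ of them. Rounding $\psi^\star$ toward zero gives a close member.

In Case 5, include $\psi^\star$ for each shard prior. For a Dirichlet prior, $\psi^\star_{ab}=(s_a-s_b)/(s_a+s_b+2\alpha)$, and \eqref{eq:dir} gives $\alpha\le M$. Include these scores for the parameters $2^j$, $-1\le j\le\lceil\log_2M\rceil$. The smallest such parameter that is at least $\alpha$ gives a close score.

In every case, some member of $\Psi$ thus has empirical gains at least those of a deterministic close score $\psi$.

\underline{Step 2: empirical gains.} Suppose first that $m-k\le d$. Then the hypotheses give $N\pmin\kappa_k\ge cL$. Let $\hat\pi_{ia}$ be the fraction of the probes of device $i$ that have class $a$. These are independent over $i$ and lie in $[0,1]$. By Chernoff's bound, $\hat p_a\ge p_a/2$ except with probability $e^{-Np_a/8}$.

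Fix $a\ne b$ and put $f=\phi(\psi_{ab})$. Then $|f|\le3/2$ and $W_af^2\le\frac92\kappa_{ab}$. The variables $Z_i=\hat\pi_{ia}(f(S_i)-W_af)$ are independent and satisfy
\[
|Z_i|\le3,\qquad\sum_i\E Z_i=0,\qquad\sum_i\E Z_i^2\le\tfrac92Np_a\kappa_{ab}.
\]
By Bernstein's inequality, $|\sum_iZ_i|\le Np_a\kappa_{ab}/16$ except with probability $2e^{-\Omega(Np_a\kappa_{ab})}$. Since $\hat W_af-W_af=\sum_iZ_i/(N\hat p_a)$, we get $|\hat W_af-W_af|\le\kappa_{ab}/8$. A union bound over ordered pairs shows that, with probability at least $1-\delta/10$,
\[
\hat p_a\ge p_a/2\quad\text{and}\quad\hat\Gamma_{ab}(\psi)\ge\kappa_k/4\qquad\text{for all }a\ne b.
\]

Under fixed proportions with $\kappa_k>0$, only Cases 1 and 2 apply, and $\psi=\psi^\star$ depends only on the device. The same argument then works with one independent summand per probe. It replaces $N$ by $M$, and $M\pmin\kappa_k\ge cL$ holds by hypothesis.

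Lemma \ref{lem:alloc} now gives $\err(\sigma\circ h)\le680D_\Psi/(M\kappa_k)\le\epsilon$.

\underline{Step 3: naming.} Since $\epsilon<\pmin$, the map $\sigma$ is onto, and hence a bijection. For each value $a$, a labeled pair has $h(X)=a$ and $Y=\sigma(a)$ with probability at least $3\pmin/4$. It has $h(X)=a$ and $Y\ne\sigma(a)$ with probability at most $\pmin/4$. The labeled data are independent of $h$. By Chernoff's bound, the first count is above $n\pmin/2$ and the second is below it, for all $a$, except with probability $2Ce^{-n\pmin/24}\le\delta/12$. Step 5 then outputs $\sigma\circ h$. The total failure probability is less than $\delta/3$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:pseudo}}\label{app:pseudo}

Condition on $g$ and $V$. The hypotheses imply
\begin{equation}\label{eq:Nlarge}
N\kappa^2\pmin\ge cL^2D .
\end{equation}
Two costs at the same context differ by at most $\log(CN+1)\le L$. Define the excess cost
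\[
Z(h)=\sum_{i,l}f_{il},\qquad f_{il}=\ell(h(X_{il}),S_{il})-\ell(Y_{il},S_{il}).
\]
The output $\hat h$ satisfies $Z(\hat h)\le Z(h^\star)=0$.

\underline{Step 1: one sample.} Put $\tilde V_y=V_y+\bar V/N$. Then
\[
\Big\|\sqrt{\tilde V_y}-\sqrt{W_y}\Big\|_2^2\le\|\tilde V_y-W_y\|_1\le2\zeta+1/N\le\kappa/64 .
\]
By \eqref{eq:hell}, $\|\tilde V_a^{1/2}-\tilde V_y^{1/2}\|_2\ge\frac34\sqrt\kappa$ for $a\ne y$. For $f=\ell(a,\cdot)-\ell(y,\cdot)$, it follows that
\[
V_ye^{-f/2}\le\sum_s\sqrt{\tilde V_a(s)\tilde V_y(s)}\le1+\frac1N-\frac{9\kappa}{32}\le1-\frac\kappa4 .
\]
Let $0<\lambda\le1/L$, and note that $1/L\le1/2$. Convexity in $\lambda$ gives $V_y(e^{-\lambda f}-1)\le-\lambda\kappa/2$. Also $|e^{-\lambda f}-1|\le2\lambda L$.

Consider a sample on a uniformly random device, conditioned to have label $y$. Its input is independent of its context. The teacher errs on each other sample with probability at most $\err(g)/\pmin$. So the law of the context is within total variation $\zeta$ of $W_y$, and within $2\zeta$ of $V_y$. This changes the mean of $e^{-\lambda f}-1$ by at most $8\lambda L\zeta=\lambda\kappa/32$. With $z_{il}=e^{-\lambda f_{il}}-1$, we conclude that for each fixed $h$,
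\begin{equation}\label{eq:first}
\sum_{i,l}\E z_{il}\le-\tfrac38\lambda\kappa Nm\,\err(h).
\end{equation}

\underline{Step 2: one classifier.} Choose
\[
\frac1\lambda=L+\frac{32L^2m\,\err(h)}{\kappa\pmin}.
\]
Given $\pi_i$, the classifier $h$ errs on the samples of device $i$ independently, each with probability $e_i=\sum_y\pi_{iy}P_y(h\ne y)\le\err(h)/\pmin$. Put $x_i=2\lambda Lme_i$, so that $x_i\le\kappa/(16L)$. The variable $z_{il}$ vanishes unless $h$ errs on $X_{il}$. In the expansion of $\prod_l(1+z_{il})$, the terms of order at least two therefore have conditional mean at most
\[
\sum_{j\ge2}\binom mj(2\lambda Le_i)^j\le x_i^2\le\tfrac18\lambda\kappa me_i .
\]
We have $\sum_i\E e_i=N\err(h)$. Independence across devices and \eqref{eq:first} now give
\[
\log\E e^{-\lambda Z(h)}\le-\tfrac14\lambda\kappa Nm\,\err(h).
\]
Hence, except with probability $e^{-D}$,
\begin{equation}\label{eq:fixedh}
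Z(h)\ge\tfrac14\kappa Nm\,\err(h)-D/\lambda\ge\tfrac18\kappa Nm\,\err(h)-LD,
\end{equation}
where the second inequality uses \eqref{eq:Nlarge}.

\underline{Step 3: all classifiers.} Let $P=\sum_yp_yP_y$. Apply Lemma \ref{lem:gen}, with $\Pi'=\Pi^2$ and $x=2D$, to the sets $\{h\ne h'\}$ and an auxiliary sample of size $Nm$ from $P$. Fix an auxiliary sample for which its conclusion holds, and keep one classifier per pattern on it. This gives a deterministic set $\Hc_0$ of size at most $\Pi$, such that each $h\in\Hc$ has some $h_0\in\Hc_0$ with $P(h\ne h_0)\le10D/(Nm)$.

By Chernoff's bound and \eqref{eq:Nlarge}, every class $y$ has frequency at most $2p_y$ in the unlabeled data, except with probability $\delta/10$. Condition on such labels and apply Lemma \ref{lem:gen} to the same sets on the actual inputs. It shows that every $h$ disagrees with its $h_0$ on at most $50D$ inputs. Thus $|Z(h)-Z(h_0)|\le50LD$.

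By a union bound, \eqref{eq:fixedh} holds on all of $\Hc_0$. The representative of $\hat h$ has $Z(h_0)\le50LD$, and so $\err(h_0)\le408LD/(Nm\kappa)$. Therefore $\err(\hat h)\le418LD/(Nm\kappa)\le\epsilon$. By \eqref{eq:union}, the total failure probability is less than $\delta/3$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:main}

If $n\ge5D/\epsilon$, output a classifier in $\Hc$ that fits the labeled data, and apply Lemma \ref{lem:gen}. Otherwise $Nm\kappa\ge cL^2D/(2\epsilon)$. Write $K=K_{m-1}$. Since $\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:Nmain}
N\ge\frac{cL^2DKm}{2\kappa^2\pmin^2}.
\end{equation}
Form three disjoint groups of $N'=\lfloor N/3\rfloor$ devices. The prior is common, so each group has the same $p$ and $\kappa$. The values of $L$ and $D$ for a group are no larger than those for the network. Put $\zeta=\kappa/(256L)$ and $\epsilon'=\zeta\pmin/(4m)$.

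\underline{Teacher.} Run Algorithm \ref{alg:swap} on the first group, with $k=m-1$ and Case 3 of Table \ref{tab:scores}. Here $m-k=1\le d$ and $D_\Psi\le2KD$. By \eqref{eq:Nmain} and Theorem \ref{thm:swap}, the output $g$ has error at most $\epsilon'$, except with probability $\delta/3$.

\underline{Estimate of $W$.} On each device of the second group, record the $g$-label of the last input and the $g$-histogram of the others. Let $\hat J$ be the empirical law of these records, which take at most $CK$ values. Let $J(y,s)=p_yW_y(s)$ be their law under the true labels. Using $g$ changes a record with probability at most $m\epsilon'$. The Cauchy--Schwarz and bounded-differences inequalities give, except with probability $\delta/3$,
\[
\|\hat J-J\|_1\le2m\epsilon'+\sqrt{\frac{CK}{N'}}+\sqrt{\frac{2\log(3/\delta)}{N'}}\le\zeta\pmin .
\]
The last step uses \eqref{eq:Nmain} and $D\ge CL$. Let $V_y$ be row $y$ of $\hat J$, normalized to sum to one. Then $\TV(V_y,W_y)\le\|\hat J-J\|_1/p_y\le\zeta$.

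\underline{Student.} Run Algorithm \ref{alg:pseudo} on the third group, with the device index uniform under each $V_y$. This group is independent of $g$ and $V$. By Theorem \ref{thm:pseudo}, the error is at most $\epsilon$, except with probability $\delta/3$. None of the three procedures uses the prior. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:restricted}}\label{app:restricted}

\subsection{Pooling learners}

Use the instances of Appendix \ref{app:lower}, with $\xi$ uniform. Let $U$ be the shuffled unlabeled data, and let $P$ be the pooled input law, which does not depend on $\xi$. The mutual information $I(\xi;U)$ is at most the average Kullback--Leibler divergence of the law of $U$ given $\xi$ from $P^{\otimes Nm}$. By data processing, this is at most the divergence of the shuffled labels from $p^{\otimes Nm}$.

Both label laws are exchangeable, so their divergence equals that between the two laws of the frequency vector $\bar p$. Under $p^{\otimes Nm}$, each value of $\bar p$ has probability at least $(Nm+1)^{-C}e^{-Nm\,\mathrm{KL}(\bar p\|p)}$ \cite[Theorem 11.1.4]{Cover}. Independence of the devices gives $\mathrm{Var}(\bar p_y)\le p_y/N$. Hence $\E\,\mathrm{KL}(\bar p\|p)\le\sum_y\mathrm{Var}(\bar p_y)/p_y\le C/N$, and
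\[
I(\xi;U)\le C\big(m+\log(Nm+1)\big)\le d'/16 .
\]

Each labeled pair carries at most $2d'\theta\log2=8\epsilon\log2$ nats about $\xi$. The labeled pairs and $U$ are independent given $\xi$, so all the data carry at most $d'/8$. The coordinates of $\xi$ are independent, and so $\sum_jI(\xi_j;\text{data})\le d'/8$.

Let $\tau_j$ be the total variation distance between the laws of the data given $\xi_j=1$ and given $\xi_j=-1$. Pinsker's inequality gives $I(\xi_j;\text{data})\ge\tau_j^2/2$, so the average of the $\tau_j$ is at most $1/2$. Thus $\E F\ge1/4$, and the proof ends as in Appendix \ref{app:lower}.

\subsection{Black-box learners}

\underline{Construction.} Use the labels $\pm1$ and the input space $[G]\times\{\pm1\}$, with $G$ large. For $\xi\in\{\pm1\}^G$, let $h_\xi(j,b)=b\xi_j$. Form $\Hc$ from $2^d$ independent uniform vectors, and call the first one $\xi^\star$. Give each vector an independent uniform priority in $[0,1]$, which the oracle uses to break ties. Let $P_y$ be the law of $(j,y\xi_j^\star)$ with $j$ uniform. The total cost of a query is affine in $\xi$. Each query therefore asks for a maximizer of $\langle w,\xi\rangle$, for some $w\in\mathbb R^G$.

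For large $G$, all sampled indices $j$ are distinct with probability at least $0.99$. On this event, the observed signs $b$ are uniform and independent of the labels. Given the data, $\xi^\star$ then has $n$ known coordinates. Its other coordinates form independent blocks of size at most $m$, one per device and one per unsampled index. The law of each block is invariant under negation.

Put $r=\lfloor d/40\rfloor$, so that $r\ge2$ and $n\le r/16$. Let $\|v\|_2^2=r$. The known coordinates contribute at most $\sqrt{nr}\le r/4$ to $\langle v,\xi^\star\rangle$. A block $A$ contributes a symmetric term of size at most $\sqrt m\|v_A\|_2$. Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(\langle v,\xi^\star\rangle\ge r/2\mid\text{data}\big)\le e^{-r/(32m)}.
\end{equation}

\underline{A run without the target.} Let $R\le e^{d/(cm)}$ bound the number of calls. Run the learner on the same data with $\xi^\star$ removed from the oracle. Let $B_t$ be the set of vectors with priorities that would beat the $t$-th answer. The real run coincides with this one unless $\xi^\star\in\bigcup_tB_t$.

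Let $\nu$ be the uniform law on vectors with priorities. If a fresh draw from $\nu$ were added to the oracle, its $2^d$ members would be exchangeable and independent of the data. The fresh member would then be returned with probability at most $R2^{-d}$. Hence $\E\,\nu(\bigcup_tB_t)\le R2^{-d}$. With probability at least $0.9$, we therefore have
\begin{equation}\label{eq:small}
\nu(B_t)\le10R2^{-d}\le2^{-d/2}\quad\text{for all }t.
\end{equation}
Condition on the data, the other vectors and the learner's randomness, with distinct indices and \eqref{eq:small}. This fixes all queries and preserves \eqref{eq:tail}. Let $w$ be the $t$-th query.

\underline{Sparse queries.} If $w$ has at most $r$ nonzero entries, membership in $B_t$ depends only on these coordinates and on the priority. Thus $\Pr(\xi^\star\in B_t)\le2^r\nu(B_t)\le2^{r-d/2}$.

\underline{Dense queries.} Otherwise we split $w$ in the manner of \cite{MS}. Rescale $w$ so that its entrywise clipping $v$ to $[-1,1]$ has $\|v\|_2^2=r$. We claim that
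\begin{equation}\label{eq:anti}
\nu\big(\langle w,\xi\rangle>\|w-v\|_1+r/2\big)\ge2^{-17r}.
\end{equation}
The set $A=\{j:|v_j|>1/2\}$ has size at most $4r$ and contains the support of $w-v$. With probability at least $2^{-4r}$, $\xi$ has the signs of $w$ on $A$. These coordinates then contribute at least $\|w-v\|_1+r-s$, where $s=\sum_{j\notin A}v_j^2$.

For the other coordinates, let $Z=\exp(2\sum_{j\notin A}v_j\xi_j)$. Since $\log\cosh x\ge5x^2/12$ for $|x|\le1$, we have $\E Z\ge e^{5s/3}$. Also $\E Z^2\le e^{8s}$. By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $e^{-8r}/4$. These coordinates then contribute at least $5s/6-0.35$. The two events are independent. Since $5r/6-0.35>r/2$ and $2^{-4r-2}e^{-8r}\ge2^{-17r}$, the claim follows.

As $17r<d/2$, \eqref{eq:small} and \eqref{eq:anti} force the $t$-th answer to have value above $\|w-v\|_1+r/2$. So $\xi^\star\in B_t$ implies $\langle v,\xi^\star\rangle\ge r/2$. By \eqref{eq:tail}, this has probability at most $e^{-r/(32m)}$.

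\underline{Conclusion.} For large $c$, the two runs differ with probability at most
\[
0.11+R\big(2^{r-d/2}+e^{-r/(32m)}\big)\le0.2 .
\]
The output of the run without the target is independent of $\xi^\star$ on the unsampled indices. Given that output, each such index contributes an independent error in $[0,1/G]$ with mean $1/(2G)$. For large $G$, the error is at least $1/4$ with probability at least $0.9$. The real run thus has error at least $1/4$ with probability at least $0.7$. This is an average over the vectors and priorities, so some choice of them attains it. \hfill$\blacksquare$

\end{document}
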